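# PlanBoost: Anytime Boosting at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a boosted ensemble can improve when it has to be accurate at every prediction time at once. We present PlanBoost, which only appends weak predictors and only takes downhill steps. For every smooth convex loss, every class of weak predictors and arbitrary evaluation costs, its loss at every time $T$ is within $O((\log T/\log\log T)^2/T)$ of the loss of any fixed ensemble. We prove that this rate is optimal, even for boosting sequences designed with full knowledge of the problem. A known budget allows the rate $O(1/T)$, so uniformity over budgets has an unbounded price. We also show that the price disappears for strongly convex losses, using a new approximate Carathéodory theorem with nested, well-conditioned supports. For these losses, a single anytime predictor is competitive with every boosting sequence at every budget, with no assumption on correlations between weak predictors.

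## 1 Introduction

A predictor in a robot, a vision system or a web service often does not know how long it will be allowed to run. It should have an answer ready at all times, and the answer should improve while computation continues [21]. Boosted ensembles [5] suit this setting. They evaluate weak predictors one at a time and add each output to a running score, which can be reported on interruption.

Grubb and Bagnell [6] asked for one sequence of weak predictors and weights whose partial sums are near-optimal at all stopping times. Their algorithm, SpeedBoost, takes the step with the largest improvement per unit of cost. Their guarantee, which builds on Das and Kempe [3], is for a variant that refits all weights after every step. It also depends on the smallest eigenvalue of the covariance matrix of the weak predictors. This eigenvalue is zero for linearly dependent classes, such as decision trees. Hu et al. [7] improved the bound and extended it to all budgets, again with refitting and an eigenvalue factor. Under a small-set expansion hypothesis, efficient algorithms cannot avoid a dependence on conditioning when the competitor may use arbitrary weights [11].

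The literature on greedy approximation avoids eigenvalues by charging the competitor for the $\ell_1$ norm of its weights. With $T$ terms, the best possible excess loss is then of order $1/T$ [15, 9]. Greedy algorithms reach this order if they may rescale or refit earlier weights [8, 4, 1, 13]. The known rates for ordinary boosting are polynomially worse. For squared loss, greedy selection has worst-case exponent about $0.365$, and the known upper bounds for shrinkage approach exponent $0.61$ [9]. The best rate for expansions with fixed weights is posed as an open question in [14]. For general smooth convex losses the known exponents are below $1/3$ [18], and for AdaBoost the bound of [13] has exponent $1/5$. Other bounds of order $1/T$ replace the norm of the competitor by the radius of a level set [12], which can be arbitrarily larger.

We determine the optimal rate for boosting when the selection rule is free to choose. For unit costs, and with the norm of the competitor and the constants of the loss held fixed, the worst-case excess loss is as follows.

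| Loss | One known budget $T$ | All budgets $T$ at once |
|---|---|---|
| Smooth and convex | $\Theta(1/T)$ | $\Theta\big((\log T/\log\log T)^2/T\big)$ |
| Smooth and strongly convex | $\Theta(1/T)$ | $\Theta(1/T)$ |

The gap in the first row may be unexpected, since doubling usually turns a fixed-budget algorithm into an anytime algorithm at constant overhead [17]. Doubling discards earlier work, however, and boosting can remove a weight only when removing it is a downhill step. Gaps between fixed-horizon and anytime rates are also known for gradient descent with step sizes set in advance [10]. Our lower bound holds even when every step is tailored to the instance.

We first set up the framework and present PlanBoost. We then study two hard problems, which give the lower bounds. Finally we prove the matching upper bounds and deduce uniform near-optimality against all boosting sequences.

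## 2 Anytime Prediction Framework

We identify a predictor with its vector of outputs on the training set, in a space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The objective $\mathcal R$ is convex and differentiable. Any starting predictor can be absorbed into $\mathcal R$, so we start from $0$. The class $\mathcal H$ of weak predictors is finite, though none of our guarantees depends on its size. Evaluating $h$ costs $\tau(h)\ge1$. We write
$$\mathcal H_n=\{h:\tau(h)\le n\},\qquad \nabla_h(f)=\langle\nabla\mathcal R[f],h\rangle .$$

We consider two assumptions, of which the second implies the first.

- **Smooth losses.** For all $f$ and all $h\in\mathcal H$, the function $\alpha\mapsto\mathcal R[f+\alpha h]$ has a $\Lambda$-Lipschitz derivative.
- **Strongly convex losses.** Every $h\in\mathcal H$ has $\|h\|=1$, and for all $f,v$,
$$\tfrac\lambda2\|v\|^2\le \mathcal R[f+v]-\mathcal R[f]-\langle\nabla\mathcal R[f],v\rangle\le\tfrac\Lambda2\|v\|^2 .$$
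This is the assumption on the loss made in [6]. We set $\kappa=\Lambda/\lambda$, so that $\kappa=1$ for squared loss.

**Definition 2.1.** A *boosting sequence* is a sequence $f_0=0$, $f_i=f_{i-1}+\alpha_ih_i$, with $h_i\in\mathcal H$ and $\alpha_i\in\mathbb R$, such that $\theta\mapsto\mathcal R[f_{i-1}+\theta\alpha_ih_i]$ is non-increasing on $[0,1]$. Step $i$ costs $\tau(h_i)$, even if $h_i$ was used before. The prediction $f_{\langle T\rangle}$ at time $T$ is the last $f_i$ of total cost at most $T$.

In words, no step passes the minimum along its line. This covers exact line search, shrinkage and gradient steps of length $|\nabla_h|/\Lambda$, under any selection rule. In particular it covers AdaBoost, gradient boosting with line search, and SpeedBoost.

An *ensemble* is a weight vector $g\in\mathbb R^{\mathcal H}$, and we also write $g$ for the predictor $\sum_hg_hh$. Its cost-weighted norm and its improvement are
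$$|g|=\sum_h|g_h|\sqrt{\tau(h)},\qquad z(g)=\mathcal R[0]-\mathcal R[g].$$
When $z(g)>0$, its *time scale* is
$$T_g=\max\Big\{\frac{\Lambda|g|^2}{z(g)},\ \max_{h:\,g_h\ne0}\tau(h)\Big\}.$$
Section 5.5 shows that, for standard losses, an ensemble built by boosting in time $T$ has $T_g=O(T)$.

We seek one boosting sequence such that
$$z(f_{\langle sT_g\rangle})\ge\Big(1-\frac{P(s)}s\Big)z(g)\qquad\text{for all such } g \text{ and all } s>0, \tag{1}$$
with the *price* $P$ as small as possible. For unit costs and non-decreasing $P$, this gives
$$\mathcal R[f_{\langle T\rangle}]-\mathcal R[g]\le P(T)\max\{\Lambda|g|^2,z(g)\}/T .$$
The optimal price is expressed through the inverse factorial
$$\psi(s)=\min\{k\ge1:k!\ge s\},$$
which grows like $\log s/\log\log s$.

## 3 PlanBoost

PlanBoost uses the weak learner to construct a *plan*, an ensemble that exists only during training. It then takes boosting steps toward that plan.

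The plan for scale $n$ approximately minimizes
$$F_n(p)=\mathcal R[p]+\Lambda|p|^2/n .$$
Algorithm 1 computes it by a cost-weighted form of rescaled greedy approximation [8, 13].

**Algorithm 1** Plan$(n)$

> Let $p=0$. If $\mathcal H_n$ is empty, return $p$.
> **while** the selections made so far have total cost less than $n$ **do**
> 1. Replace $p$ by $\theta p$, where $\theta\in[0,1]$ minimizes $F_n(\theta p)$.
> 2. Select $h\in\mathcal H_n$ maximizing $\rho=|\nabla_h(p)|/\sqrt{\tau(h)}$.
> 3. Let $e=\rho-2\Lambda|p|/n$. If $e\le0$, return $p$.
> 4. Subtract $\operatorname{sign}(\nabla_h(p))\,e\sqrt{\tau(h)}/(3\Lambda)$ from $p_h$.
>
> **return** $p$

Algorithm 2 extends the anytime predictor, whose accumulated weights are $f$. It is greedy, except that each weight may move only toward its planned value.

**Algorithm 2** Follow$(p,t)$

> **while** the steps appended in this call have total cost less than $t$ **do**
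> 1. Among all $h$ with $f_h\ne p_h$, select one maximizing $\rho=-\operatorname{sign}(p_h-f_h)\nabla_h(f)/\sqrt{\tau(h)}$.
> 2. If there is no such $h$, or if $\rho\le0$, stop.
> 3. Let $\alpha$ minimize $\mathcal R[f+\alpha h]$ between $0$ and $p_h-f_h$. Append the step $(\alpha,h)$.

Every plan that is followed may leave weight behind, and this weight slows later progress. Algorithm 3 records the total norm $N$ of the plans it has adopted. It changes plans only when the benefit exceeds $\Lambda N^2/n$.

**Algorithm 3** PlanBoost

> Let $f=p=0$ and $N=0$.
> **for** $n=1,2,4,\dots$ **do**
> 1. Let $p'=\text{Plan}(n)$.
> 2. If $F_n(p')+\Lambda N^2/n<\mathcal R[p]$, adopt $p'$: set $p=p'$ and add $|p'|$ to $N$.
> 3. Run Follow$(p,52n)$.

If plans have norm about $1$, the $k$th plan is kept at least until $n$ has grown by a factor of order $k^2$. This is the source of the factorial. The guarantees up to time $T$ use only rounds $n\le T$, and hence $O(T)$ calls to the weak learner.

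## 4 Case Studies

### 4.1 Regression

Our first problem shows that the order $1/s$ in (1) cannot be improved, even for squared loss and for competitors built by boosting. We use the following consequence of Definition 2.1. For a strongly convex loss, expanding $\mathcal R$ around $f_i$ gives
$$\mathcal R[f_{i-1}]-\mathcal R[f_i]\ge\lambda\alpha_i^2/2. \tag{2}$$

**Proposition 4.1.** *For every $\varepsilon\in(0,1/4]$ there is a least squares problem with unit costs and the following property. If a boosting sequence satisfies $z(f_{\langle sT\rangle})\ge(1-\varepsilon/4)z(g_{\langle T\rangle})$ for all $T$ and all boosting sequences $g$, then $s\ge1/(128\varepsilon)$.*

*Proof.* Let $k=\lceil64/\varepsilon\rceil$, let $e_0,\dots,e_k$ be orthonormal, and put $y=k^{-1/2}\sum_{i\ge1}e_i$. Let $\mathcal R[f]=\|y-f\|^2$. The weak predictors are $e_1,\dots,e_k$, with weights $w_i$, and $h=\sqrt{1-\varepsilon}\,y+\sqrt\varepsilon\,e_0$. One competitor reaches loss $\varepsilon$ in one step. Another reaches loss $0$ in $k$ steps.

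Suppose $s\le1/\varepsilon$. At time $s$ the loss is at most $2\varepsilon$, and (2) gives $\sum_i|w_i|\le\sqrt s\le\sqrt k/8$. At time $sk$ the loss is at most $\varepsilon/4$. The weight of $h$ is then at most $1/2$ and $\langle y,f\rangle\ge3/4$, so $\sum_iw_i\ge\sqrt k/4$. The steps between these two times satisfy $\sum\alpha_i^2\le2\varepsilon$. Cauchy–Schwarz gives $\sqrt k/8\le\sqrt{2\varepsilon sk}$. □

### 4.2 Classification

A margin loss need not penalize excess margin, so weight that has stopped being useful may be impossible to remove. We construct a problem in which good early predictions force such weight to accumulate, and this weight then obstructs later progress.

**Theorem 4.2.** *There is a constant $c>0$ such that, for all sufficiently large $T$, there are a classification problem with squared hinge loss, unit costs and $\Lambda=3$, and an ensemble $g$ with $|g|=2$, for which the following holds. Every boosting sequence has a time $t\le T$ at which*
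$$\mathcal R[f_{\langle t\rangle}]-\mathcal R[g]\ge c\,\psi(T)^2/t ,$$
*although some other boosting sequence has loss at most $372/t$ at time $t$.*

*Proof.* Let $J\ge2$ be even, and set
$$q=J^2,\quad K=4J,\quad L=1024Kq,\quad n_k=qL^k,\quad t_k=n_{k+1}/8,$$
$$\eta=\frac1{4t_K},\qquad t^*=\Big(1+\frac q{16}\Big)t_K,\qquad \zeta=\frac1{qt^*}.$$

Take $q$ complete $L$-ary trees of depth $K$. Let $V_k$ be the set of the $n_k$ nodes at depth $k$, so that $V_0$ consists of the roots. There is one weak predictor for each leaf, and $w_v$ denotes the total weight of the leaves below the node $v$. There are two further weak predictors, with weights $a$ and $b$. Define
$$2\mathcal R=\frac1K\sum_{k=1}^K\sum_{v\in V_k}\Big(\frac1{n_k}-w_v\Big)_+^2+\sum_{v\in V_0}\Big[\Big(w_v-\frac{1-a}J\Big)_+^2+\zeta(1-w_v)_+^2\Big]+(a-b)^2+\eta\Big(\frac12-a\Big)_+^2 .$$

Writing $(a-b)^2=(a-b)_+^2+(b-a)_+^2$, each term is the squared positive part of an affine function of the weights. It is therefore the squared hinge loss of one example with a suitable starting prediction. The curvature of $\mathcal R$ in each weight is at most $3$.

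Let $g$ give each leaf weight $1/n_K$ and set $a=b=1/2$. Then $|g|=2$. Only the terms containing $\zeta$ are nonzero at $g$, so $\mathcal R[g]\le1/(2t^*)$.

Fix a boosting sequence, padded with zero steps if it is finite. A step that raises a weight ends with the corresponding partial derivative at most $0$. A step that lowers a weight ends with that derivative at least $0$. Let $\sigma\ge0$ be the largest value of $a$ so far. For a root $v$ put $r_v=1-Jw_v$, and call its tree *full* if $r_v\le\sigma$.

*Lowering a leaf.* The derivative in a leaf weight under the root $v$ is at most
$$(a-r_v)_+/J-\zeta(1-w_v)_+ .$$
A step that lowers this weight thus ends with $r_v<a$ or $w_v\ge1$. In both cases the tree is full. Raising a leaf weight decreases $r_v$, and $\sigma$ never decreases. Hence a full tree stays full, and no leaf has ever been lowered in a tree that is not full.

*Raising $a$.* A step that raises $b$ ends with $b\le a$, so $b\le\sigma$ always. A step that increases $\sigma$ ends with
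$$\frac1q\sum_{v\in V_0}(a-r_v)_++(a-b)\le\frac\eta2. \tag{3}$$
Here $a-b$ is at least the increase in $\sigma$. So each step increases $\sigma$ by at most $\eta/2$, and $\sigma\le1/8$ at time $t_K$.

*Good early predictions fill the trees.* Suppose that
$$\mathcal R[f_{\langle t_k\rangle}]\le q/t_k\qquad\text{for }k=1,\dots,K. \tag{4}$$
By Cauchy–Schwarz, at time $t_k$,
$$\sum_{v\in V_k}\Big(\frac1{n_k}-w_v\Big)_+\le\sqrt{\frac{2Kqn_k}{t_k}}=\frac18. \tag{5}$$

Let $U$ be the set of trees that are not full at time $t_K$, and suppose $|U|\ge q/2$. These trees contain at least $n_k/2$ nodes of $V_k$. By time $t_{k-1}=n_k/8$, at most $n_k/8$ of those nodes have had a leaf changed. At least $3n_k/8$ of them therefore have weight zero at time $t_{k-1}$. By (5), their total weight at time $t_k$ is at least $3/8-1/8=1/4$.

No leaf in $U$ is lowered up to time $t_K$, so summing over $k$ shows that $U$ has total weight at least $K/4=J$. But a tree that is not full has weight less than $1/J$, so $U$ has weight less than $q/J=J$. This is a contradiction. Under (4), more than $q/2$ trees are full at time $t_K$.

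*Full trees slow progress.* Divide the later steps into blocks of $q/4$ steps, and let $\sigma_0$ be the value of $\sigma$ at the start of a block. At least $q/4$ full trees are untouched during the block, and they have $r_v\le\sigma_0$ throughout. By (3), any step in the block that increases $\sigma$ ends with $(a-\sigma_0)/4\le\eta/2$.

Each block thus increases $\sigma$ by at most $2\eta$. After $t_K/4$ blocks the time is $t^*$ and $a\le\sigma\le1/4$, so
$$\mathcal R[f_{\langle t^*\rangle}]\ge\frac\eta{32}\ge\frac q{2048\,t^*}.$$

Whether or not (4) holds, we have found $t\in[t_1,t^*]$ with
$$\mathcal R[f_{\langle t\rangle}]-\mathcal R[g]\ge\Big(\frac{J^2}{2048}-\frac12\Big)\frac1t .$$
Since $L=(16J)^3$, we have $t^*\le q^2L^{K+1}\le(16J)^{16J}\le(32J)!$. Choose the largest even $J$ with $(32J)!\le T$. Then $t^*\le T$ and $\psi(T)\le32(J+2)$, which proves the lower bound. Corollary 5.3 below supplies a sequence with loss at most $\mathcal R[g]+371\Lambda|g|^2/t$ for any problem. For this problem we can obtain the stated constant directly.

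Let $k$ be the largest index in $\{1,\dots,K\}$ with $n_k\le t$. The time $t$ found above is $t_k$ or $t^*$. Raising an unused leaf to weight $1/M$ is a downhill step whenever its tree ends with weight at most $1/q$ and $a\le1/2$. If $t=t_k$ with $k<K$, do this for $M=t$ leaves, placed under distinct nodes of $V_{k+1}$ and spread evenly over $V_k$. The terms at depths up to $k$ vanish, and the loss is at most $\frac12(1/n_{k+1}+\eta/4+\zeta q)\le1/t$. If $t\ge t_K$, use all $M=n_K$ leaves, after which the loss is at most $\frac12(\eta/4+\zeta q)\le1/t_K$. This settles $t=t_K$.

For $t=t^*$, continue by alternating exact line searches in $a$ and $b$. We have $a\le1/2$ throughout, and each pair of steps divides $1/2-a$ by $1+\eta$. There is time for $qt_K/32=q/(128\eta)$ pairs. For large $J$ the loss is then at most $\eta e^{-q/128}+\zeta q/2\le1/t^*$. □

In this problem $0<z(g)\le1$, so $T_g=12/z(g)$. With $s=t/T_g\le T$, the theorem forces $P(s)\ge c\,\psi(T)^2/12\ge c\,\psi(s)^2/12$ in (1). These values of $s$ are unbounded, because $z(f_{\langle t\rangle})\ge0$ implies $s\ge c\,\psi(T)^2/12$.

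## 5 Theoretical Analysis

We first analyze the two subroutines and show that PlanBoost matches Theorem 4.2. We then prove a geometric theorem and use it to remove the price for strongly convex losses. We have not optimized constants.

### 5.1 Planning and Following

We use a standard recursion. Suppose a non-increasing sequence satisfies $\delta_j\le\delta_{j-1}-c_j\delta_{j-1}^2$ whenever $\delta_{j-1}>0$, where $c_j\ge0$. Then
$$\delta_k\le1/(c_1+\dots+c_k), \tag{6}$$
since $1/\delta_j\ge1/\delta_{j-1}+c_j$ as long as $\delta_j>0$.

**Lemma 5.1.** *The support of $p=\mathrm{Plan}(n)$ lies in $\mathcal H_n$ and has total cost at most $2n$. For every $g$ supported on $\mathcal H_n$,*
$$F_n(p)\le\mathcal R[g]+7\Lambda|g|^2/n. \tag{7}$$

*Proof.* The first claim follows from the stopping rule. Since $\tau(h)\le n$, a downhill change of size $\alpha$ in $p_h$ changes $F_n$ by at most $-\alpha e\sqrt{\tau(h)}+\frac32\Lambda\alpha^2$. Line 4 therefore lowers $F_n$ by at least $e^2\tau(h)/(6\Lambda)$. In particular $F_n$ never increases, which settles the case $g=0$.

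After line 1, optimality of $\theta$ gives $\langle\nabla\mathcal R[p],p\rangle\le-2\Lambda|p|^2/n$. By convexity,
$$F_n(p)-F_n(g)\le\rho|g|-\frac\Lambda n\big(|p|^2+|g|^2\big)=e|g|-\frac\Lambda n\big(|p|-|g|\big)^2\le e|g| .$$
If the algorithm stops with $e\le0$, we are done. Otherwise (6), with $c_j=\tau(h_j)/(6\Lambda|g|^2)$, gives $F_n(p)-F_n(g)\le6\Lambda|g|^2/n$. □

**Lemma 5.2.** *Suppose that $|p-f|\le D$, and that the support of $p-f$ lies in $\mathcal H_n$ and has total cost at most $4n$. For $t>4n$, $\mathrm{Follow}(p,t)$ appends boosting steps of total cost at most $t+n$ and ends with*
$$\mathcal R[f]\le\mathcal R[p]+\frac{2\Lambda D^2}{t-4n}.$$

*Proof.* The steps satisfy Definition 2.1 by convexity, and $|p-f|$ never increases. Put $\delta=\mathcal R[f]-\mathcal R[p]$. Convexity gives $\delta\le\rho|p-f|$, so $\delta\le0$ if the call stops early.

A step that reaches $f_h=p_h$ occurs at most once for each $h$, so such steps cost at most $4n$ in total. Every other step reaches a minimum along its whole line. It thus gains at least $\rho^2\tau(h)/(2\Lambda)$, which is at least $\delta^2\tau(h)/(2\Lambda D^2)$ when $\delta>0$. Now apply (6). □

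Running Plan$(n)$ and then Follow$(p,52n)$, with $n=T/53$, solves the problem for a known budget.

**Corollary 5.3.** *For each $T\ge53$ there is a boosting sequence with $\mathcal R[f_{\langle T\rangle}]\le\mathcal R[g]+371\Lambda|g|^2/T$ for all $g$ supported on $\mathcal H_{T/53}$.*

### 5.2 The Optimal Price for Smooth Losses

**Theorem 5.4.** *For every smooth loss, PlanBoost produces a boosting sequence that satisfies (1) with $P(s)=C\psi(s)^2$, where $C=4\cdot10^4$.*

*Proof.* The plans computed through round $n$ have supports of total cost at most $4n$. Both $f_h$ and $p_h$ lie in the smallest interval containing $0$ and the weights given to $h$ by the adopted plans. Hence $|p-f|\le N$. By Lemma 5.2, round $n$ ends by time $106n$, with
$$\mathcal R[f]\le\mathcal R[p]+\Lambda N^2/(24n). \tag{8}$$

Fix $g$ and $s$. Since $z(f)\ge0$ always, we may assume $s\ge212$. Write $z=z(g)$, $\psi=\psi(s)$ and $B=4\sqrt{T_gz/\Lambda}$, so that $7|g|^2\le B^2$. Let $n$ be the largest power of two with $106n\le sT_g$. Then $n\ge sT_g/212\ge T_g$.

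Let $p_1,\dots,p_k$ be the plans adopted through round $n$, in rounds $n_1<\dots<n_k$. Put $p_0=0$ and $N_i=\sum_{j\le i}|p_j|$. The adoption rule says that
$$\Lambda\big(|p_i|^2+N_{i-1}^2\big)/n_i<\mathcal R[p_{i-1}]-\mathcal R[p_i]. \tag{9}$$
When $n_i\ge T_g$, Lemma 5.1 also gives
$$\mathcal R[p_i]-\mathcal R[g]+\Lambda|p_i|^2/n_i\le\Lambda B^2/n_i. \tag{10}$$
We will use that the square roots of distinct powers of two, each at most $x$, sum to at most $\sqrt{12x}$.

Let $m\ge0$ be the last index with $\mathcal R[p_m]\ge\mathcal R[g]$. We claim that
$$N_m\le3\psi B. \tag{11}$$
If $i\le m$ and $n_i<T_g$, then (9) gives $|p_i|\le\sqrt{n_iz/\Lambda}$. These plans have total norm at most $B$. If $i\le m$ and $n_i\ge T_g$, then (10) gives $|p_i|\le B$. If moreover $i<m$, then (9) for $i+1$ and (10) for $i$ give
$$n_{i+1}/n_i>(N_i/B)^2 .$$

Suppose $N_m\ge(\psi+2)B$. Each increment of $N_i$ up to index $m$ is at most $B$. So the first indices at which $N_i$ reaches $2B,3B,\dots,(\psi+1)B$ are distinct and less than $m$, and each has $n_i\ge T_g$. Multiplying the corresponding ratios gives $n/T_g\ge((\psi+1)!)^2>s$, a contradiction. This proves (11).

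*Case 1: $k=m$.* Whether or not the plan of round $n$ was adopted, Lemma 5.1 and the adoption rule give $\mathcal R[p_k]\le\mathcal R[g]+\Lambda(B^2+N_k^2)/n$. With (8) and (11),
$$\mathcal R[f]-\mathcal R[g]\le11\Lambda\psi^2B^2/n .$$

*Case 2: $k>m$.* Put $\Delta=\mathcal R[g]-\mathcal R[p_k]>0$. For $i\ge m+2$, (9) gives $|p_i|^2\le n_i\Delta/\Lambda$. For $i=m+1$ we have $|p_i|^2\le B^2+n_i\Delta/\Lambda$, by (10) if $n_i\ge T_g$ and by (9) otherwise. Hence
$$N_k\le4\psi B+\sqrt{12n\Delta/\Lambda},\qquad N_k^2\le32\psi^2B^2+24n\Delta/\Lambda .$$
In (8) the terms in $\Delta$ cancel, leaving $\mathcal R[f]-\mathcal R[g]\le2\Lambda\psi^2B^2/n$.

In both cases the theorem follows from $\Lambda B^2/n\le16\cdot212\,z/s$, since later steps do not increase the loss. □

### 5.3 Nested Well-Conditioned Subsets

Strong convexity alone does not bound leftover weight, since large weights on correlated predictors can cancel. We show that any ensemble can be approximated, at all scales, on nested subsets where such cancellation is limited.

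The result combines the accuracy of Maurey's lemma [15] with a conclusion like that of restricted invertibility [2]. As in discrepancy proofs of approximate Carathéodory bounds [16], we proceed by repeated halving. Here the quantity that is halved measures conditioning.

For vectors $a_i$ in a Euclidean space, write $Au=\sum_iu_ia_i$.

**Definition 5.5.** An index set $S$ is *$Q$-conditioned* if there are $q_i>0$, for $i\in S$, with $\sum_iq_i\le Q$ and
$$\sum_{i\in S}u_i^2/q_i\le\|Au\|^2\qquad\text{for all }u\text{ supported on }S. \tag{12}$$

By Cauchy–Schwarz, this implies $\|u\|_1^2\le Q\|Au\|^2$. The empty set is $Q$-conditioned for every $Q>0$.

**Lemma 5.6.** *Let $p\ge0$ have $\|p\|_1\le1$ and $2Q$-conditioned support $S$. Then there is $p'\ge0$ with $\|p'\|_1\le1$ and $\|A(p'-p)\|\le2200/\sqrt Q$, whose support is a $Q$-conditioned subset of $S$.*

*Proof.* Assume $S$ is nonempty. Take weights satisfying (12) and increase each by $Q/|S|$. Then (12) still holds and $\sum_iq_i\le3Q$. We first improve the conditioning in directions whose coordinates sum to zero, and then treat the one remaining direction.

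*Step 1: zero-sum directions.* Let $w_i=80q_i/Q$, and let $\phi(t)=1-(1-t)_+^2$ be the concave penalty of [19]. For $x\ge0$ supported on $S$, define
$$\Psi(x)=\|A(x-p)\|^2+240\sum_i\frac{w_i^2}{q_i}\,\phi(x_i/w_i).$$
Then $\Psi\ge0$ and $\Psi(p)\le240\cdot80^2\cdot3/Q<2150^2/Q$. Call $i$ *light* if $x_i\le w_i/2$, and *heavy* otherwise.

Start at $x=p$. Suppose some zero-sum $u$ on the support of $x$ satisfies
$$\|Au\|^2<120\sum_{i\text{ light}}u_i^2/q_i. \tag{13}$$
Scale $u$ so that $\max_{i\text{ light}}|u_i|/w_i=1/2$, and choose its sign so that $\langle\nabla\Psi(x),u\rangle\le0$. Move to $x+tu$, with the largest $t\le1$ that preserves nonnegativity. Light coordinates stay in the quadratic part of $\phi$, and for heavy coordinates we use concavity. This gives
$$\Psi(x+tu)\le\Psi(x)-120\,t^2\sum_{i\text{ light}}u_i^2/q_i .$$
A move with $t<1$ removes an index from the support. A move with $t=1$ lowers $\Psi$ by at least $30\cdot80^2/(Q|S|)$. So after at most $25|S|$ moves, no $u$ satisfies (13). At this point $\|x\|_1\le1$ and $\|A(x-p)\|\le2150/\sqrt Q$.

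Let $S'$ be the support of $x$. Put $q_i'=q_i/60$ for light $i$ and $q_i'=2q_i$ for heavy $i$. A heavy index has $q_i<Qx_i/40$, so $\sum_iq_i'\le Q/10$. Average (12) with the negation of (13). With $r=\sqrt{Q/10}$, we obtain
$$\sum_iv_i^2/q_i'\le\|Av\|^2\quad\text{and}\quad\|v\|_1\le r\|Av\|\qquad\text{for all zero-sum }v\text{ on }S'. \tag{14}$$

*Step 2: the remaining direction.* For a nonempty $F\subseteq S'$, let $e$ minimize $\|Ae\|$ among vectors on $F$ with $\sum_ie_i=1$, and put $d=\|Ae\|$. Then $d>0$ by (12), and $Ae$ is orthogonal to $Av$ for every zero-sum $v$ on $F$. Call $F$ *thin* if $\|e\|_1>3rd$.

While the support of $x$ is nonempty and thin, replace $x$ by $x-te$, with the largest $t$ that preserves nonnegativity. Each move lowers $\|x\|_1$ and removes an index. Let $e^j,d_j,t_j$ be the quantities used in move $j$.

The vector $e^j-e^1$ is zero-sum on $S'$. Orthogonality gives $\|A(e^j-e^1)\|\le d_j$, so by (14),
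$$\|e^j-e^1\|_1\le rd_j\le\|e^j\|_1/3 .$$
It follows that $\|e^j\|_1\le\frac32\|e^1\|_1$, and hence $\|e^j-e^1\|_1\le rd_j\le\|e^1\|_1/2$. All moves thus point in nearly the same direction. Their sum is a difference of two vectors in the unit $\ell_1$ ball, so
$$2\ge\Big\|\sum_jt_je^j\Big\|_1\ge\frac{\|e^1\|_1}2\sum_jt_j\ge r\sum_jt_jd_j .$$
Step 2 therefore changes $Ax$ by at most $2/r<7/\sqrt Q$.

Let $p'$ be the final vector. If $p'=0$ we are done. Otherwise its support is not thin. With $e$ and $d$ defined for this support, set $q_i''=q_i'+|e_i|\,\|e\|_1/d^2$. Then $\sum_iq_i''\le Q/10+9r^2=Q$. Any $u$ on this support can be written as $v+\beta e$ with $v$ zero-sum. By Cauchy–Schwarz in each coordinate, (14) and orthogonality,
$$\sum_i\frac{u_i^2}{q_i''}\le\sum_i\Big(\frac{v_i^2}{q_i'}+\beta^2d^2\frac{|e_i|}{\|e\|_1}\Big)\le\|Av\|^2+\beta^2d^2=\|Au\|^2 .\qquad\square$$

**Theorem 5.7.** *Let $u$ be an ensemble with $|u|\le M$, and let $c_0=8000$. There are ensembles $u^{(n)}$, for $n=1,2,4,\dots$, with nested supports $S_1\subseteq S_2\subseteq S_4\subseteq\dots\subseteq\operatorname{supp}u$, such that*
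$$|u^{(n)}|\le M,\qquad\|u^{(n)}-u\|\le\frac{c_0M}{\sqrt n},\qquad |v|^2\le n\|v\|^2\ \text{ for every ensemble }v\text{ on }S_n .$$

*Proof.* Assume $u\neq0$. On its support put $a_h=\operatorname{sign}(u_h)\,h/\sqrt{\tau(h)}$ and $p_h=|u_h|\sqrt{\tau(h)}/M$.

While the $a_h$ on the support of $p$ are linearly dependent, move $p$ along a null vector with nonpositive coordinate sum until a coordinate vanishes. This preserves $Ap$ and does not increase $\|p\|_1$. The resulting support is $n$-conditioned for all sufficiently large powers of two, and we use this vector for those $n$.

For smaller $n$, apply Lemma 5.6 repeatedly. The total error at scale $n$ is at most $2200\sum_{j\ge0}(2^jn)^{-1/2}\le c_0/\sqrt n$. Undoing the change of variables gives the theorem. □

When $\|h\|=1$ for all $h$, taking $v$ to be a single weak predictor shows that $S_n\subseteq\mathcal H_n$.

### 5.4 Strongly Convex Losses

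The sets $S_n$ are built from fine scales to coarse ones. The next variant therefore needs an upper limit $T_{\max}$ on the budget, though its guarantee does not depend on this limit.

Let $n$ range over the powers of two up to $T_{\max}$. Let $G_n$ be the union of the supports of Plan$(1)$, Plan$(2),\dots,$ Plan$(n)$, which has total cost at most $4n$. Let $p_n$ minimize $F_n$ over ensembles supported on $G_n$. Then $p_n$ satisfies (7), and optimality gives
$$|\nabla_h(p_n)|\le2\Lambda\sqrt{\tau(h)}\,|p_n|/n\qquad\text{for }h\in G_n. \tag{15}$$

A *SpeedBoost step on $S$* is the exact line search step with the largest improvement per unit cost among $h\in S$ [6]. The parameter $\Gamma$ below is an absolute constant times $\kappa$, fixed in the proof.

**Algorithm 4** PlanBoost.SC

> Let $f=0$ and $n_0=1$.
> **while** $n_0\le T_{\max}$ **do** the following *phase*:
> 1. Let $b=|p_{n_0}|$ and $B=\Gamma b$. Let $n_1$ be the last scale such that $|p_n|\le B$ for all $n_0\le n\le n_1$.
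> 2. Run Follow$(p_{n_0},(16\Gamma^2+4)n_0)$, and call the result $f'$.
> 3. Apply Theorem 5.7 to $u=p_{n_1}-f'$, with $M=3B$.
> 4. For $n=n_0,2n_0,\dots,n_1$, take SpeedBoost steps on $S_n$ until their cost reaches $2\kappa n$. Skip empty sets.
> 5. Set $n_0=2n_1$.

**Theorem 5.8.** *For every strongly convex loss, PlanBoost.SC produces a boosting sequence that satisfies (1) with $P=C'\kappa^4$ whenever $sT_g\le T_{\max}$. Here $C'$ is an absolute constant.*

*Proof.* We show by induction that each phase starts with $f$ supported on $G_{n_0}$ and $|f|\le B$. This holds for the first phase. Consider a phase for which it holds, and write $p=p_{n_1}$.

*After line 2.* Lemma 5.2, with $D=2B$, gives
$$\mathcal R[f']\le\mathcal R[p_{n_0}]+\frac{\Lambda b^2}{2n_0}=F_{n_0}(p_{n_0})-\frac{\Lambda b^2}{2n_0}. \tag{16}$$
Also $|f'|\le2B$, so $|u|\le3B$ as line 3 requires. Put $y_n=f'+u^{(n)}$. Then
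$$|y_n|\le5B,\qquad|y_n-p|\le6B,\qquad\|y_n-p\|\le3c_0B/\sqrt n .$$
For $n_0\le n\le n_1$, smoothness and (15) give
$$\mathcal R[y_n]\le\mathcal R[p]+(12+5c_0^2)\Lambda B^2/n .$$
Let $c_1=200+5c_0^2$ and $E=c_1\Lambda B^2$. The ensemble $y_{n_0}$ is supported on $\mathcal H_{n_0}$. Using it as the competitor in (7), together with (16), gives $\mathcal R[f']\le\mathcal R[p]+E/n_0$.

*During line 4.* Because the sets are nested, $v=y_n-f$ is supported on $S_n$ throughout round $n$. Let $\rho=\max_{h\in S_n}|\nabla_h(f)|/\sqrt{\tau(h)}$. Strong convexity and $|v|\le\sqrt n\|v\|$ give
$$\mathcal R[f]-\mathcal R[y_n]\le\rho|v|-\tfrac\lambda2\|v\|^2\le n\rho^2/(2\lambda).$$
A SpeedBoost step gains at least $\rho^2/(2\Lambda)$ per unit cost. So a step of cost $\tau$ multiplies $(\mathcal R[f]-\mathcal R[y_n])_+$ by at most $1-\tau/(\kappa n)$, and the whole round multiplies it by at most $e^{-2}<1/4$. If $S_n$ is empty, then $f=y_n$ already. A round that starts with $\mathcal R[f]\le\mathcal R[p]+4E/n$ therefore ends with
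$$\mathcal R[f]\le\mathcal R[p]+2E/n. \tag{17}$$
By induction, (17) holds after every round of the phase.

*At the end of the phase.* Let $n=n_1$ and $X=|f-p|$. The conditioning of $S_n$ gives
$$X\le\sqrt n\,\|f-y_n\|+6B\le\sqrt n\,\|f-p\|+(3c_0+6)B .$$
Strong convexity at $p$, with (15) and (17), gives
$$n\|f-p\|^2\le4\kappa(c_1B^2+BX).$$
Together these imply $X\le c_2\kappa B$ for an absolute constant $c_2$ that does not depend on $\Gamma$. Set $\Gamma=(c_2+1)\kappa$. Then $|f|\le\Gamma B$, and $f$ is supported on $G_{n_1}$. The value of $b$ in the next phase exceeds the present $B$, so the induction continues.

*Comparison with $g$.* Round $n$ ends by time $c_3\kappa^2n$, for an absolute constant $c_3\ge1$. We may assume $s\ge2c_3\kappa^2$. Let $n$ be the largest power of two with $c_3\kappa^2n\le sT_g$, so that $n\ge T_g$, and consider the phase containing round $n$.

If $\mathcal R[f']\le\mathcal R[g]$, we are done. Otherwise we combine (16) with (7). When $n_0\ge T_g$, the competitor $g$ gives $b^2\le14|g|^2$. When $n_0<T_g$, the competitor $0$ gives $\Lambda b^2\le2n_0z(g)$. In both cases $\Lambda b^2\le14\,T_gz(g)$. Now (17), and (7) at scale $n_1$, give
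$$\mathcal R[f]-\mathcal R[g]\le\frac{7\Lambda|g|^2+2c_1\Gamma^2\Lambda b^2}n\le(7+28c_1\Gamma^2)\,\frac{2c_3\kappa^2}s\,z(g).\qquad\square$$

### 5.5 Uniform Near-Optimality Among Boosting Sequences

It remains to relate the time scale of a competitor to the computation that it uses.

**Theorem 5.9.** *Let $g$ range over all boosting sequences, and let $T>0$ and $s\ge1$.*

*(a) For a strongly convex loss and $sT\le T_{\max}$, PlanBoost.SC satisfies*
$$z(f_{\langle sT\rangle})\ge\Big(1-\frac{2C'\kappa^5}s\Big)z(g_{\langle T\rangle}).$$

*(b) Let $\mathcal R[f]=\ln\sum_j\exp(-y_jf(x_j))$, with labels and weak predictors taking values $\pm1$. If the steps of $g$ have $|\alpha_i|\le1$, then PlanBoost satisfies*
$$z(f_{\langle sT\rangle})\ge\Big(1-\frac{3C\psi(s)^2}s\Big)z(g_{\langle T\rangle}).$$

*Proof.* Write $g$ for $g_{\langle T\rangle}$, and assume $z(g)>0$. Each of its weak predictors costs at most $T$, and Cauchy–Schwarz gives $|g|^2\le T\sum_i\alpha_i^2$.

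In (a), inequality (2) gives $\sum_i\alpha_i^2\le2z(g)/\lambda$, so $T_g\le2\kappa T$. Apply Theorem 5.8 with $s/(2\kappa)$ in place of $s$.

In (b), the loss is smooth with $\Lambda=1$. Consider a step $(\alpha,h)$, and let $\gamma$ be the mean of $y_jh(x_j)$ under the normalized exponential weights after the step. Definition 2.1 gives $\alpha\gamma\ge0$. The step therefore gains
$$\ln(\cosh\alpha+\gamma\sinh\alpha)\ge\ln\cosh\alpha\ge\alpha^2/3 .$$
Hence $T_g\le3T$. Apply Theorem 5.4 with $s/3$ in place of $s$. □

For squared loss, one predictor thus recovers a $1-\varepsilon$ fraction of the improvement of any boosting sequence in $O(1/\varepsilon)$ times as much computation. This holds simultaneously over budgets and over $\varepsilon$, however correlated the weak predictors are. By Proposition 4.1, the order $1/\varepsilon$ is optimal.

Our bounds also apply to the refitted competitors of [6]. Let $g$ be the optimal combination of a set of total cost $T$ whose own Gram matrix has smallest eigenvalue $\mu>0$. Strong convexity gives $z(g)\ge\frac{\lambda\mu}2\sum_hg_h^2$, so $T_g\le2\kappa T/\mu$. The rest of $\mathcal H$ plays no role in this bound.

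All of these results concern the training objective. The lower bounds concern boosting sequences, and do not apply to methods that rescale or refit earlier weights, or that take uphill steps as in [20]. We leave open whether the price in Theorem 4.2 persists for the exponential loss, and whether it persists when a step may pass the minimum along its line provided the loss does not rise.
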